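\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{define}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\DLR}{DLR_l(T)}
\newcommand{\EX}{\mathcal{E}(T)}

\title{Event-Driven Online Vertical Federated Learning with\\ Optimal Dynamic Local Regret for Every Event Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In event-driven online Vertical Federated Learning (VFL), a client updates its model only when an event activates it.
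For random activation and a window of length $\sqrt T$, Wang et al.\ (2025) stated an $O(T^{3/4})$ bound on the \emph{dynamic local regret} (DLR).
We show that their algorithm can have linear DLR, and we give a randomized algorithm that attains the optimal rate $O(\sqrt T)$ without assuming smoothness.
More generally, for windows of length at most $\sqrt T$ we determine the minimax DLR, up to absolute constants, for every individual event schedule. This includes schedules generated by the data.
Our algorithm is a correction that can be added to any event-driven learner, and we bound the loss that it adds.
For every $\epsilon\in(0,1]$, under random activation, its DLR is $O(\sqrt T/\epsilon)$ and its average loss exceeds that of the learner by at most $\epsilon+o(1)$.
For a fixed number of independently activated clients, its DLR is $O(\sqrt T)$ and its total excess loss is $O(\sqrt T\log T)$.
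\end{abstract}

\section{Introduction}

Vertical Federated Learning (VFL) trains a model whose input features are divided among several clients \citep{vepakomma}.
When data arrive as a stream, each new sample usually concerns only some of the clients.
\citet{wang2025} modeled this by \emph{events}: the clients activated by an event update their parameters, and the others only supply embeddings.
They measured performance by the dynamic local regret (DLR) of \citet{aydore}, which sums the squared norms of sliding averages of past gradients. Their main theorem states that
\begin{align}\label{eq:source}
\DLR\le \frac{T}{Wp_{\min}}\Big(\frac{8D}{\eta}+2L\eta p_{\max}\sigma^2\Big)+2TL\eta\frac{p_{\max}}{p_{\min}}G^2 .
\end{align}
Here $W$ is the total weight of the window, $\eta$ is the learning rate, and the activation probabilities lie between $p_{\min}$ and $p_{\max}$. The other constants are defined in Section~\ref{sec:assumption}. For $W=\sqrt T$ and $\eta=T^{-1/4}$ the bound is $O(T^{3/4})$.

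Improving this result raises three challenges.
First, a different algorithm is needed. We show that every deterministic algorithm has linear DLR on some smooth bounded losses, so Eq.~\ref{eq:source} does not hold as stated.
Second, events may depend on the data, as when a sensor fires above a threshold. The gradients that a client sees while active can then be unrepresentative of the rounds in which it is passive.
Third, a small DLR does not by itself imply learning: an algorithm that ignores the data can achieve it (Proposition~\ref{prop:blind}). A useful guarantee must control the loss as well.

To meet these challenges, we add a random offset to the parameters of an arbitrary reference learner.
The offset points against an average of recent gradients, and its length is exponentially distributed.
With this distribution, any persistent gradient bias yields a proportional decrease of the expected loss. Since the loss is bounded, the bias cannot persist.
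The main difficulty is that clients replace their offsets at different times, so that the deployed model mixes old and new offsets.

Our contributions are as follows.
\begin{itemize}[topsep=2pt,leftmargin=12pt]
\item We define the \emph{staleness} $\Phi$ of an event schedule and prove that, for every schedule and $W\le\sqrt T$, the minimax DLR is $\Theta(\Phi)$.
\item We give an algorithm that attains this rate and also bounds the excess loss over any reference learner. Passive clients never change their parameters or run a backward pass, and the losses need not be smooth.
\item For $M$ randomly activated clients, we obtain DLR $O(T\ln(eM)/(p_{\min}W))$ and prove that it is optimal up to the factor $\ln(eM)$. In the regime of \citet{wang2025}, this replaces $T^{3/4}$ by $T^{1/2}$.
\end{itemize}

\paragraph{Notation}
We write $[M]=\{1,\dots,M\}$ and $x_+=\max\{x,0\}$. Superscripts index rounds, the subscript $m$ indexes participants, and the subscript $k$ indexes epochs. Quantities with a non-positive round or epoch index are zero. The letter $C$ denotes an absolute constant that may change between occurrences.

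\section{Related work: online VFL and online non-convex learning}

\paragraph{Online VFL}
\citet{wangxu} studied synchronous online VFL with convex losses. \citet{wang2025} introduced the event-driven setting, and theirs is the closest work to ours. We know of no later improvement of their bound and no earlier lower bound for partial activation. Table~\ref{tab:compare} compares the results.

\paragraph{Online non-convex learning}
The local regret of \citet{hazan} evaluates past losses at the current parameter. \citet{hallak} shows that sliding-window local regret can be sublinear while dynamic regret is linear.
The DLR evaluates each loss at the parameter that was used for it. \citet{aydore} stated an $O(T/W)$ bound on it for time-smoothed gradient descent on a single machine, and our counterexample applies to that statement too.
The DLR is a windowed form of \emph{gradient equilibrium} \citep{angelopoulos}. Gradient methods attain gradient equilibrium for restorative losses \citep{angelopoulos,romano}, but bounded losses need not be restorative. \citet{lee} proved that gradient equilibrium is equivalent to Blackwell approachability.

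\paragraph{Techniques that we use}
The exponential scaling identity (Eq.~\ref{eq:exp}) is due to \citet{zhang}, who combined it with momentum for a fixed objective, building on \citet{cutkosky}.
Correcting a learner at little cost in loss is the goal of online recalibration \citep{kuleshov,okoroafor,hu} and of the debiasing method of \citet{angelopoulos}.
Our gain is controlled by the quadratic potential of \citet{blackwell}.
We also use reservoir sampling \citep{vitter}, the estimation of a block of rounds from one random round \citep{awerbuch}, and the division of time into intervals in which every worker acts, as in asynchronous optimization \citep{mishchenko}.

\begin{table}[t]
\centering
\caption{Orders of the bounds for $W=\sqrt T$ and fixed $D,G,L,\sigma$. In each round, every client is active with probability at least $p$, and all are active together with probability at least $q$. The integer $H\ge1$ is free. See Definition~\ref{def:stale} for $\Phi$ and $n_*$.}
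\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Events & DLR & Excess loss\\
\midrule
\citet{wang2025}, as stated & random & $T^{3/4}/p$ & not bounded\\
Theorem~\ref{theo:main}(a), $\Lambda=\Phi$ & arbitrary & $H\Phi$ & $T/H+Tn_*/\Phi$\\
Corollary~\ref{coro:random}(i) & random & $H\sqrt T\ln(eM)/p$ & $T/H+\sqrt T\ln T$\\
Corollary~\ref{coro:random}(ii) & random & $\sqrt T/q$ & $\sqrt T\ln T$\\
Corollary~\ref{coro:random}(iii) & random & $(T\ln(eMT)/p)^{2/3}$ & $\sqrt T$\\
\midrule
Lower bound, Theorem~\ref{theo:lower}(a) & arbitrary & $\Phi$ & \\
Lower bound, Theorem~\ref{theo:lower}(b) & random & $\min\{T,\sqrt T/p\}$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Method}

\subsection{Problem definition}

There are $M\ge1$ clients and a server, with joint parameter $w=[w_0,w_1,\dots,w_M]$, where $w_m\in\mathbb R^{d_m}$.
In round $t$, client $m$ maps its features $x_m^t$ to an embedding $h_m(w_m;x_m^t)$. The server holds the label $y^t$ and evaluates
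\[
f^t(w)=f\big(w_0,h_1(w_1;x_1^t),\dots,h_M(w_M;x_M^t);y^t\big).
\]
The \emph{schedule} is the sequence of sets $A_t\subseteq[M]$ of active clients.
An algorithm chooses $w^t$ before it learns anything about $f^t$. It is \emph{event-driven} if $w_m^{t+1}=w_m^t$ for every client $m\notin A_t$.
The losses and the schedule are fixed in advance and may be related in any way. When the schedule is random, we condition on it.

\begin{define}
\textbf{Dynamic local regret} \citep{aydore,wang2025}\textbf{:}
Let $1\le l\le T$, $0<\alpha\le1$ and $W=\sum_{i=0}^{l-1}\alpha^i$. Put $a_i=\alpha^i/W$ for $0\le i<l$ and $a_i=0$ otherwise. With $g^t=\nabla f^t(w^t)$,
\[
\DLR=\sum_{t=1}^T\Big\|\sum_{i}a_i\,g^{t-i}\Big\|^2 .
\]
\end{define}

\begin{define}
\textbf{Excess loss:} Let $\bar w^t$ be the iterates of an event-driven \emph{reference learner} run on the same stream, such as the algorithm of \citet{wang2025} or a fixed model. Then
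\[
\EX=\sum_{t=1}^T\big(f^t(w^t)-f^t(\bar w^t)\big).
\]
\end{define}

\begin{define}\label{def:stale}
\textbf{Phases and staleness:} Divide $[T]$ into consecutive \emph{phases} $I_1,I_2,\dots$. A phase ends as soon as every client has been active in it, or at round $T$. With $n_j=|I_j|$, let
\[
\phi(n)=\frac{n^2}{n+W},\qquad \Phi=\sum_j\phi(n_j),\qquad n_*=\max_j n_j .
\]
\end{define}
We always have $T/(W+1)\le\Phi\le T$. If all phases have length $n\le W$, then $\Phi=\Theta(nT/W)$.

\subsection{Adapt random scaling to online VFL}

The server groups the rounds into \emph{epochs} $E_1,\dots,E_K$ of lengths $N_1,\dots,N_K$ by one of two online rules.
\begin{itemize}[topsep=2pt,leftmargin=12pt]
\item \textbf{Rule A$(H)$.} Draw $R$ uniformly from $[H]$. Start an epoch at round $1$ and at the start of each phase $I_j$ with $j\equiv R\pmod H$.
\item \textbf{Rule B$(N)$.} End an epoch as soon as it has at least $N$ rounds and every client has been active in it.
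\end{itemize}
Under either rule, every client is active in every epoch except possibly the last.

\paragraph{Client update}
One uniformly random round $s_k\in E_k$ is selected by reservoir sampling. Each client caches its input and parameter from that round, and the server caches the derivatives with respect to the embeddings.
At its first activation in $E_{k+1}$, the client back-propagates this cached round. It thereby obtains its block of
\begin{align}\label{eq:b}
\hat g_k=\hat\nabla f^{s_k}(w^{s_k}),\qquad b_k=(1-\rho_k)b_{k-1}+\rho_k\hat g_k,\qquad\text{where }\rho_k=\frac{N_k}{N_k+W}.
\end{align}
The round $s_k$ may be one in which the client was passive. For this reason $\hat g_k$ is an unbiased estimate of the mean gradient of the epoch, however the events depend on the data.

The offset of epoch $k$ is $\xi_ku_k$, where
\begin{align}\label{eq:u}
\xi_k\sim\mathrm{Exp}(1),\qquad u_k=-\mu_kb_{k-2},\qquad \mu_k=\eta\,(Q_{k-2})_+ ,
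\end{align}
and the scalar $Q_k$ is defined below. The lag of two epochs makes $u_k$ independent of both $\xi_{k-1}$ and $\xi_k$.
A client switches to its block of the new offset just after its first activation in $E_k$. The server switches together with client~$1$.
Let $P_t$ be the coordinate projection onto the blocks that have switched before round $t$, with $P_t=I$ in $E_1$. The deployed parameter is
\begin{align}\label{eq:w}
w^t=\bar w^t+\xi_kP_tu_k+\xi_{k-1}(I-P_t)u_{k-1},\qquad t\in E_k .
\end{align}
We call round $t$ \emph{mixed} if $P_t\notin\{0,I\}$, and we let $o_k$ be the number of mixed rounds in $E_k$.

\paragraph{Server update}
The server tracks the correlation between new gradients and the averages in use. It sets $Q_k=Q_{k-1}+z_k+z_k'$, where
\begin{align}\label{eq:z}
z_k=N_k\ip{\hat g_k}{P_{s_k}b_{k-2}}-c_k,\quad
z_k'=N_k\ip{\hat g_k}{(I-P_{s_k})b_{k-3}},\quad
c_k=2\kappa G\,o_k\norm{b_{k-2}} .
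\end{align}
The parameter $\kappa\in\{0,1\}$ decides whether the possible loss in mixed rounds is charged to $Q_k$. The server can evaluate Eq.~\ref{eq:z} from two scalars per client, an inner product and a squared norm.

\subsection{Event-driven online VFL with random offsets}

Algorithm~\ref{algo:main} collects these steps. The correction needs one forward pass per round, which produces the prediction, and at most one backward pass per client per epoch. The reference learner runs on its own copy of the parameters and never sees the offsets. With the algorithm of \citet{wang2025} as reference, the numbers of forward and backward passes therefore at most double.

\begin{algorithm}[ht]
\caption{Event-driven online VFL with random offsets}
\label{algo:main}
\begin{algorithmic}[1]
\REQUIRE $W$, $\eta>0$, $\kappa\in\{0,1\}$, an epoch rule, a reference learner; all offsets start at zero
\STATE \textbf{Client procedure} (client $m$, round $t\in E_k$):
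\STATE \quad send the embedding computed at $w_m^t=\bar w_m^t+{}$(current offset)
\STATE \quad cache $(x_m^t,w_m^t)$ if $t$ is the new candidate for $s_k$
\STATE \quad \textbf{if} $k\ge2$ and this is the first activation of $m$ in $E_k$ \textbf{then}
\STATE \qquad receive $N_{k-1}$, $\xi_k\mu_k$ and the cached derivative of round $s_{k-1}$
\STATE \qquad compute block $m$ of $\hat g_{k-1}$ and $b_{k-1}$; send the two scalars needed for $Q_{k-1}$
\STATE \qquad use block $m$ of $-\xi_k\mu_kb_{k-2}$ as the offset from round $t+1$ on
\STATE \textbf{Server procedure} (the $i$-th round of $E_k$):
\STATE \quad \textbf{if} $i=1$ \textbf{then} draw $\xi_k$ and compute $\mu_k$ by Eq.~\ref{eq:u}
\STATE \quad with probability $1/i$, make this round the candidate for $s_k$ and cache its derivatives
\STATE \quad perform lines 6--7 for block $0$ whenever client $1$ performs them
\STATE \quad compute $Q_{k-1}$ once every client has reported
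\end{algorithmic}
\end{algorithm}

\section{Regret analysis}

\subsection{Assumption}\label{sec:assumption}

We work with the five assumptions of \citet{wang2025}. Our upper bounds do not need Assumption~\ref{as:smooth}, only that each $f^t$ is continuously differentiable. Our lower bounds satisfy all five.

\begin{assumption}\label{as:smooth}
\textbf{Lipschitz gradient:} each $\nabla f^t$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:unbiased}
\textbf{Unbiased gradient:} $\hat\nabla f^t(w)$ is a function of $w$ and a noise variable $\omega_t$, the $\omega_t$ are independent, and $\E\hat\nabla f^t(w)=\nabla f^t(w)$ for all $w$.
\end{assumption}
\begin{assumption}
\textbf{Bounded variance:} $\E\|\hat\nabla f^t(w)-\nabla f^t(w)\|^2\le\sigma^2$ for all $w$.
\end{assumption}
\begin{assumption}\label{as:grad}
\textbf{Bounded gradient:} $\norm{\nabla f^t(w)}\le G$ for all $w$.
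\end{assumption}
\begin{assumption}\label{as:loss}
\textbf{Bounded loss:} $|f^t(w)|<D$ for all $w$.
\end{assumption}
We write $V=G^2+\sigma^2$ and $G_0=\min\{G,\sqrt{LD/2}\}$.

\subsection{Theorem}

\begin{theo}\label{theo:main}
\textbf{Dynamic local regret and excess loss:}
Under Assumptions~\ref{as:unbiased}--\ref{as:loss}, Algorithm~\ref{algo:main} satisfies the following for every reference learner.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Let $H\ge1$ be an integer and $\Lambda>0$. Use Rule A$(H)$, $\kappa=0$ and $\eta=DT/(VH\Lambda)^2$. For every schedule,
\begin{align}\label{eq:main}
\E\,\DLR\le CVH(\Lambda+\Phi),\qquad
\E\,\EX\le\frac{4DT}{H}+CDT\,\frac{n_*(\Lambda+\Phi)}{\Lambda^2}.
\end{align}
The term $4DT/H$ can be dropped if no round is mixed.
\item Suppose that every client is active in every $\tau$ consecutive rounds, where $\tau\le W$. Let $B_0=VT(\tau/W)^{2/3}$. Use Rule B$(\tau\lceil(W/\tau)^{1/3}\rceil)$, $\kappa=1$ and $\eta=DT/B_0^2$. Then
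\[
\E\,\DLR\le CVT(\tau/W)^{2/3},\qquad \E\,\EX\le CDW .
\]
\end{enumerate}
\end{theo}

\begin{remark}
The choice $H=1$, $\Lambda=T/(W+1)$ gives $\E\,\DLR\le CV\Phi$ with no knowledge of the schedule. An estimate of $\Phi$ is needed only to make the excess loss small. If the phases have comparable lengths, at most $W$, and $\Lambda=\Theta(\Phi)$, then the last term of Eq.~\ref{eq:main} is $O(DW)$.
\end{remark}

\begin{remark}\label{rem:query}
Suppose that the protocol is relaxed so that a passive client may replace its offset when it is queried. This takes one scalar from the server and no backward pass. Then $P_t=I$ in all rounds, and Eq.~\ref{eq:main} holds for every schedule without the term $4DT/H$.
\end{remark}

\begin{coro}\label{coro:random}
\textbf{Random activation:} Suppose that, given the earlier activations, each client is active with probability at least $p$ in each round. With suitable parameters, Algorithm~\ref{algo:main} achieves each of the following.
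\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item For any integer $H\ge1$,
\[
\E\,\DLR\le CVH\,\frac{T\ln(eM)}{pW},\qquad \E\,\EX\le\frac{4DT}H+CDW\ln(eT).
\]
\item If all clients are active together with conditional probability at least $q>0$, then
\[
\E\,\DLR\le \frac{CVT}{qW},\qquad \E\,\EX\le CDW\ln(eT).
\]
\item $\E\,\DLR\le CVT\big(\ln(eMT)/(pW)\big)^{2/3}$ and $\E\,\EX\le CDW$.
\end{enumerate}
\end{coro}

\begin{remark}
Take $l=\sqrt T$ and $\alpha\to1^-$, as in Corollary~1 of \citet{wang2025}. Parts (i) and (ii) give DLR $O(\sqrt T)$ in place of $O(T^{3/4})$. For independently activated clients, part (ii) applies with $q=\prod_mp_m$, so any bound on the cumulative loss of the reference learner is inherited up to $O(\sqrt T\ln T)$.
\end{remark}

\begin{theo}\label{theo:lower}
\textbf{Lower bounds:} Consider any event-driven algorithm. It may know the schedule in advance and observe the whole function $f^t$ after round $t$. In each case below there are losses satisfying Assumptions~\ref{as:smooth}--\ref{as:loss} with $\sigma=0$ for which the bound holds.
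\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item For every schedule, if $W\le\sqrt T$, then $\E\,\DLR\ge G_0^2\Phi/96$.
\item If some client with $d_m\ge l$ is active with probability $p>0$ in each round, then
\[
\E\,\DLR\ge\frac{G_0^2\,T}{128(3+2pW)},
\]
with losses that do not depend on the realized schedule.
\item If the algorithm is deterministic, then for every schedule $\DLR\ge G_0^2(T-l+1)$.
\end{enumerate}
\end{theo}

\begin{remark}
With exact gradients and all clients active, the algorithm of \citet{wang2025} is deterministic. Part (c) therefore contradicts Eq.~\ref{eq:source} for $l=\sqrt T$, $\eta=T^{-1/4}$ and large $T$. Their proof, which follows \citet{aydore} at this point, replaces
\[
\frac{2(1-\alpha^l)}{1-\alpha}+(1+\alpha^{l-1})+\frac{(1-\alpha^{l-1})(1+\alpha)}{1-\alpha}
\]
by $4$ as $\alpha\to1^-$, whereas the limit is $4l$.
\end{remark}

\begin{prop}\label{prop:blind}
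\textbf{Minimax value:} Suppose that each participant draws its parameter afresh from $\mathcal N(0,\gamma^2I)$ at the start and whenever it is allowed to update. Under Assumptions~\ref{as:grad} and~\ref{as:loss},
\[
\E\,\DLR\le6G^2\Phi+D^2T/\gamma^2.
\]
Hence, under Assumptions~\ref{as:smooth}--\ref{as:loss} and for $W\le\sqrt T$, the minimax expected DLR of every schedule lies between $G_0^2\Phi/96$ and $48G_0^2\Phi$.
\end{prop}

\begin{remark}
The algorithm of Proposition~\ref{prop:blind} learns nothing. Theorem~\ref{theo:main}(a) reaches the same DLR up to a factor $O(HV/G_0^2)$ while also competing with any learner in loss.
\end{remark}

Theorem~\ref{theo:main} and Corollary~\ref{coro:random} are proved in Appendix~\ref{app:upper}. Theorem~\ref{theo:lower} and Proposition~\ref{prop:blind} are proved in Appendix~\ref{app:lower}.

\section{Limitations}

For general schedules with frozen passive clients, we do not know whether the trade-off in $H$, or the exponent $2/3$ in Theorem~\ref{theo:main}(b), is optimal. Corollary~\ref{coro:random}(ii) avoids the trade-off, but $1/q$ can be exponential in $M$.
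Our bounds hold in expectation, for streams that do not react to the random choices of the algorithm. They do not limit the size of the offset in an individual round.
Passive clients must still supply embeddings, as in \citet{wang2025}. We have not evaluated the method experimentally.

\section{Conclusion}

The minimax dynamic local regret of event-driven online VFL is determined by how long it takes for all clients to be activated, whether the events are random or driven by the data. Randomization is necessary to attain it. An exponentially scaled offset, combined with deferred backward passes, attains it while controlling the excess loss over any reference learner. For random activation and a window of length $\sqrt T$, the optimal rate is $\Theta(\sqrt T)$.

\appendix

\section{Regret analysis: upper bounds}\label{app:upper}

Condition on the schedule, on $R$ and on the private coins of the reference learner. The epochs and the projections $P_t$ are then deterministic. The following lemma uses no other property of them, so it also covers Remark~\ref{rem:query}.

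\begin{lemma}\label{lem:master}
For the iterates defined by Eqs.~\ref{eq:b}--\ref{eq:z}, let
\[
\Delta=V\sum_k\phi(N_k),\qquad \Psi=\kappa G^2\sum_k\frac{o_k^2}{N_k},\qquad B=\Delta+\Psi+\sqrt{DT/\eta}.
\]
Then
\[
\E\,\DLR\le CB,\qquad \E\,\EX\le4(1-\kappa)D\sum_ko_k+C\eta VB\max_kN_k .
\]
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:master}:}

\paragraph{Preliminaries}
The variables $\omega_t$, $\xi_k$ and $s_k$ are mutually independent, and $\bar w^t$ is a function of $\omega_1,\dots,\omega_{t-1}$.
By induction, $\hat g_k$, $b_k$ and $Q_k$ are functions of the variables belonging to epochs $1,\dots,k$. We define them for all $k\le K$, whether or not the algorithm has time to compute them.
It follows that for $t\in E_k$ the pair $(\xi_{k-1},\xi_k)$ is independent of $(\bar w^t,u_{k-1},u_k)$, and $w^t$ depends on neither $s_k$ nor $\omega_t$.

Let $v^t$, $t\in E_k$, be integrable random vectors such that $v^t$ depends on neither $s_k$ nor $\omega_t$. Averaging first over $s_k$ and then over $\omega_t$ gives
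\begin{align}\label{eq:sample}
N_k\,\E\ip{\hat g_k}{v^{s_k}}=\sum_{t\in E_k}\E\ip{g^t}{v^t}.
\end{align}
In the same way, the conditional expectation of $\norm{\hat g_k}^2$ given the earlier epochs is at most $V$. By convexity, $\E\norm{b_k}^2\le V$. Define
\[
\beta_k^2=\norm{b_{k-2}}^2+\norm{b_{k-3}}^2,\qquad Z_k=N_k(\norm{\hat g_k}+2G)\beta_k .
\]
By Cauchy--Schwarz, $|z_k|+|z_k'|\le Z_k$. Moreover,
\begin{align}\label{eq:Sigma}
\Sigma:=\sum_k\E Z_k^2\le9V\sum_kN_k^2\,\E\beta_k^2<\infty .
\end{align}
Thus $Q_k$ and $\mu_k$ are square integrable, $u_k$ is integrable, and all expectations below are finite.

Finally, suppose that vectors satisfy $v_k=(1-\rho_k)v_{k-1}+\rho_k\psi_k$. Then $N_k\psi_k=N_kv_k+W(v_k-v_{k-1})$, and so
\begin{align}\label{eq:energy}
N_k\ip{\psi_k}{v_k}\ge N_k\norm{v_k}^2+\frac W2\big(\norm{v_k}^2-\norm{v_{k-1}}^2\big).
\end{align}

\paragraph{a) The loss identity}
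For fixed $v,u$ and $\xi\sim\mathrm{Exp}(1)$, integration by parts gives the identity of \citet{zhang}:
\begin{align}\label{eq:exp}
\E\ip{\nabla f^t(v+\xi u)}{u}=\int_0^\infty e^{-s}\frac{d}{ds}f^t(v+su)\,ds=\E f^t(v+\xi u)-f^t(v).
\end{align}
Fix $t\in E_k$. Write $\varepsilon=\xi_kP_tu_k$, $\varepsilon'=\xi_{k-1}(I-P_t)u_{k-1}$ and $U^t=P_tu_k+(I-P_t)u_{k-1}$. We apply Eq.~\ref{eq:exp} once in $\xi_k$ and once in $\xi_{k-1}$, each time conditioning on the other one and on $(\bar w^t,u_{k-1},u_k)$. This gives
\[
\E\ip{g^t}{U^t}=\E\big[2f^t(w^t)-f^t(\bar w^t+\varepsilon')-f^t(\bar w^t+\varepsilon)\big]\ge-4D .
\]
Therefore $\E[f^t(w^t)-f^t(\bar w^t)]=\E\ip{g^t}{U^t}-\E\delta^t$, where
\[
\delta^t=f^t(\bar w^t+\varepsilon+\varepsilon')-f^t(\bar w^t+\varepsilon)-f^t(\bar w^t+\varepsilon')+f^t(\bar w^t).
\]
If $t$ is not mixed, then $\delta^t=0$. In all cases $|\delta^t|\le\min\{4D,2G\norm\varepsilon\}$, and $\E\norm\varepsilon\le\E[\mu_k\norm{b_{k-2}}]$. For either value of $\kappa$ we obtain
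\[
\sum_{t\in E_k}\E|\delta^t|\le4(1-\kappa)Do_k+\E[\mu_kc_k].
\]
Let $\Gamma_k=\mu_kz_k+\mu_{k-1}z_k'$. By Eq.~\ref{eq:sample}, $\E\Gamma_k=-\sum_{t\in E_k}\E\ip{g^t}{U^t}-\E[\mu_kc_k]$. Hence
\begin{align}\label{eq:gain}
\E\Gamma_k\le4DN_k,\qquad \E\,\EX\le4(1-\kappa)D\sum_ko_k-\sum_k\E\Gamma_k .
\end{align}

\paragraph{b) The potential}
For every $k$,
\begin{align*}
\tfrac12(Q_k)_+^2-\tfrac12(Q_{k-1})_+^2
\overset{1)}{\le}(Q_{k-1})_+(z_k+z_k')+\tfrac12Z_k^2
\overset{2)}{\le}\frac{\Gamma_k}\eta+(Z_{k-1}+Z_{k-2})Z_k+\tfrac12Z_k^2,
\end{align*}
where 1) uses that the derivative of $x\mapsto x_+^2/2$ is $1$-Lipschitz, and 2) uses that both $\mu_k/\eta$ and $\mu_{k-1}/\eta$ are within $Z_{k-1}+Z_{k-2}$ of $(Q_{k-1})_+$.
Summing and using $xy\le(x^2+y^2)/2$, we get
\[
\tfrac12\E(Q_k)_+^2\le\frac1\eta\sum_{j\le k}\E\Gamma_j+\tfrac52\Sigma .
\]
Together with Eq.~\ref{eq:gain}, this yields
\begin{align}\label{eq:potential}
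\max_k\E Q_k\le\sqrt{8DT/\eta+5\Sigma},\qquad
\E\,\EX\le4(1-\kappa)D\sum_ko_k+\tfrac52\eta\Sigma .
\end{align}

\paragraph{c) The size of the gradient averages}
Define
\[
Y=\max_k\Big\{\sum_{j\le k}N_j\E\norm{b_j}^2+\frac W2\E\norm{b_k}^2\Big\},\qquad
\bar\rho_k=\rho_k+\rho_{k-1}+\rho_{k-2}.
\]
Since $N_k\rho_k=\phi(N_k)$ and $\rho_k$ increases with $N_k$, we have $N_k\rho_j\le\phi(N_k)+\phi(N_j)$. Also $W\rho_j^2\le\phi(N_j)$. Thus
\begin{align}\label{eq:rho}
V\sum_kN_k\bar\rho_k\le5\Delta,\qquad VW\bar\rho_k^2\le3\Delta,\qquad\bar\rho_k\le3 .
\end{align}
Let $\tilde b_k=P_{s_k}b_{k-2}+(I-P_{s_k})b_{k-3}$. Each of $b_{k-2}$, $b_{k-3}$ and $\tilde b_k$ is within $\sum_{j=k-2}^k\norm{b_j-b_{j-1}}$ of $b_k$. As $b_j-b_{j-1}=\rho_j(\hat g_j-b_{j-1})$, this sum has $L^2$ norm at most $2\sqrt V\bar\rho_k$.
In particular $\E\beta_k^2\le4\E\norm{b_k}^2+16V\bar\rho_k^2$, and Eq.~\ref{eq:rho} gives
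\begin{align}\label{eq:beta}
\sum_kN_k\E\beta_k^2\le4Y+240\Delta,\qquad W\,\E\beta_k^2\le8Y+48\Delta .
\end{align}
We bound Eq.~\ref{eq:Sigma} in two ways, first using $N_k^2=\phi(N_k)(N_k+W)$ and then using $N_k^2\le N_k\max_jN_j$:
\begin{align}\label{eq:Sigma2}
\Sigma\le9\Delta(12Y+288\Delta),\qquad \Sigma\le9V(4Y+240\Delta)\max_kN_k .
\end{align}
Now $Q_k=\sum_{j\le k}(N_j\langle\hat g_j,\tilde b_j\rangle-c_j)$, so
\begin{align*}
Y&\overset{1)}{\le}\max_k\sum_{j\le k}N_j\E\ip{\hat g_j}{b_j}
\overset{2)}{\le}\max_k\E Q_k+10\Delta+\sum_k\E c_k\\
&\overset{3)}{\le}\sqrt{8DT/\eta+45\Delta(12Y+288\Delta)}+10\Delta+2\sqrt{\Psi(4Y+240\Delta)},
\end{align*}
where 1) sums Eq.~\ref{eq:energy},
2) uses $\E|\langle\hat g_j,b_j-\tilde b_j\rangle|\le2V\bar\rho_j$ and Eq.~\ref{eq:rho}, and
3) uses Eqs.~\ref{eq:potential} and~\ref{eq:Sigma2} for the first term, and Cauchy--Schwarz with Eq.~\ref{eq:beta} for the last.
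Thus $Y\le C(B+\sqrt{BY})$. Since $Y$ is finite, $Y\le CB$.
The bound on $\E\,\EX$ now follows from the second inequalities of Eqs.~\ref{eq:potential} and~\ref{eq:Sigma2}.

\paragraph{d) From the gradient averages to the DLR}
Define $r^t=(Wr^{t-1}+g^t)/(W+1)$, so that $g^t=r^t+W(r^t-r^{t-1})$. Then
\[
\sum_ia_ig^{t-i}=\sum_i\big(a_i+W(a_i-a_{i-1})\big)r^{t-i}.
\]
Since $\sum_ia_i=1$ and $\sum_i|a_i-a_{i-1}|=2/W$, Minkowski's inequality gives
\begin{align}\label{eq:filter}
\DLR\le9\sum_{t=1}^T\norm{r^t}^2 .
\end{align}
Let $T_k$ be the last round of $E_k$. From $\norm{r^t}\le G$ and $\norm{r^t-r^{t-1}}\le2G/W$ we get
\begin{align}\label{eq:within}
\norm{r^t-r^{T_k}}\le2G\min\{1,N_k/W\}\le4G\rho_k,\qquad t\in E_k .
\end{align}
Put
\[
e_k=r^{T_k}-b_k,\qquad \zeta_k=\frac1{N_k}\sum_{t\in E_k}g^t-\hat g_k,\qquad \chi_k=r^{T_k}-\frac1{N_k}\sum_{t\in E_k}r^t .
\]
Summing $g^t=r^t+W(r^t-r^{t-1})$ over $E_k$ and subtracting $N_k\hat g_k=N_kb_k+W(b_k-b_{k-1})$ shows that
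\[
e_k=(1-\rho_k)e_{k-1}+\rho_k(\zeta_k+\chi_k).
\]
By Eq.~\ref{eq:sample}, $\E\ip{\zeta_k}{e_{k-1}}=0$. Both $\zeta_k$ and $\chi_k$ have $L^2$ norm at most $2\sqrt V$, so $\E\ip{\zeta_k}{e_k}\le8V\rho_k$. By Eq.~\ref{eq:within}, $\ip{\chi_k}{e_k}\le\frac12\norm{e_k}^2+8G^2\rho_k^2$. Summing Eq.~\ref{eq:energy} for the sequence $e_k$ therefore gives
\[
\sum_kN_k\E\norm{e_k}^2\le\frac12\sum_kN_k\E\norm{e_k}^2+16\Delta,
\]
so the left side is at most $32\Delta$. Finally, we write $r^t=b_k+e_k+(r^t-r^{T_k})$ and use Eqs.~\ref{eq:filter} and~\ref{eq:within}:
\[
\E\,\DLR\le27(Y+32\Delta+16\Delta)\le CB. \tag*{$\square$}
\]

\noindent\textit{Proof of Theorem~\ref{theo:main}:}

For (a), the function $\phi$ is convex on $[0,\infty)$, with $\phi(0)=0$ and $\phi(Hn)\le H^2\phi(n)$. An epoch consists of at most $H$ phases, so
\[
\phi(N_k)\le\frac1H\sum_{I_j\subseteq E_k}\phi(Hn_j)\le H\sum_{I_j\subseteq E_k}\phi(n_j).
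\]
Hence, for every $R$, we have $B\le VH(\Phi+\Lambda)$ and $\max_kN_k\le Hn_*$.
A mixed round lies in the first phase of an epoch $k\ge2$, and thus in a phase $I_j$ with $j\equiv R\pmod H$. Averaging over $R$ gives $\E\sum_ko_k\le T/H$. Lemma~\ref{lem:master} now yields Eq.~\ref{eq:main}.

For (b), let $H=\lceil(W/\tau)^{1/3}\rceil$ and $N=H\tau\le2W^{1/3}\tau^{2/3}$. Every epoch has length $N$, except that the last may be shorter, and $o_k\le\min\{\tau,N_k\}$. Using $\tau\le W\le T$,
\[
\Delta\le\frac{VNT}W\le2B_0,\qquad \Psi\le G^2\Big(\frac T{H^2}+\tau\Big)\le2B_0 .
\]
So $B\le5B_0$ and $\eta VBN\le5DN(W/\tau)^{2/3}\le10DW$. Lemma~\ref{lem:master} with $\kappa=1$ completes the proof. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary~\ref{coro:random}:}

Treat all clients as active after round $T$. Let $\tau_t$ be the length of the shortest interval that starts at $t$ and activates every client. Then $\Pr(\tau_t>i)\le\min\{1,M(1-p)^i\}$, so
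\[
\E\tau_t\le\lceil(\ln M)/p\rceil+1/p\le(2+\ln M)/p .
\]
The phase containing $t$ ends by round $t+\tau_t-1$. Therefore $\sum_jn_j^2\le2\sum_t\tau_t$, and
\[
\E\Phi\le\Lambda:=\frac{2T(2+\ln M)}{pW}.
\]
Let $\nu=\lceil\ln(eMT^2)/p\rceil$, which is at most $(2+\ln M)\ln(eT)/p$. By a union bound, $\max_t\tau_t\le\nu$ except with probability at most $1/T$. The exceptional event contributes at most $G^2$ to $\E\,\DLR$ and at most $2D$ to $\E\,\EX$.

For (i), apply Theorem~\ref{theo:main}(a) with this $\Lambda$ and average over the schedule. Outside the exceptional event $n_*\le\nu$, so the last term of Eq.~\ref{eq:main} contributes at most $2CDT\nu/\Lambda\le CDW\ln(eT)$.

For (ii), let the correction treat the clients as active only in rounds with $A_t=[M]$. The reference learner is unchanged, and Lemma~\ref{lem:master} does not depend on when it updates. All participants now switch offsets together, so no round is mixed. The phases are those of a single client that is active with probability at least $q$. The argument for (i) applies with $M=1$, $p=q$ and $H=1$, without the term $4DT/H$.

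For (iii), if $\nu\le W$, apply Theorem~\ref{theo:main}(b) with $\tau=\nu$ outside the exceptional event. If $\nu>W$, keep all offsets at zero and use $\DLR\le G^2T$. \hfill$\blacksquare$

\section{Regret analysis: lower bounds and minimax value}\label{app:lower}

For an interval $J\subseteq[T]$, let $\pi_t(J)=\sum_{s\in J}a_{t-s}$ be its weight in the window at round $t$. Put $i_0=\lfloor W/2\rfloor$ and $T'=T-i_0\ge T/2$.

\begin{lemma}\label{lem:weights}
For every interval $J\subseteq[T]$,
\[
\frac1{16}\,\phi\big(|J\cap[T']|\big)\le\sum_{t=1}^T\pi_t(J)^2\le2\phi(|J|).
\]
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:weights}:}

The upper bound follows from $\sum_t\pi_t(J)\le|J|$ and $\pi_t(J)\le\min\{1,|J|/W\}$.
For the lower bound we may replace $J$ by $J\cap[T']$ and assume $n=|J|\ge1$.
Since $1-\alpha\le1/W$ and $i_0<l$, we have $a_i\ge(1-i/W)/W\ge1/(2W)$ for $0\le i\le i_0$.
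The sum of $\pi_t(J)$ over the $n+i_0$ rounds from $\min J$ to $\max J+i_0\le T$ is thus at least $n(i_0+1)/(2W)\ge n/4$. By Cauchy--Schwarz, the sum of squares is at least $n^2/(16(n+i_0))\ge\phi(n)/16$. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{theo:lower}:}

For a coordinate unit vector $v$ and an angle $\theta$, let
\[
F_{v,\theta}(w)=\frac D2\sin\big(\lambda\ip vw+\theta\big),\qquad\lambda=\frac{2G_0}D .
\]
Its gradient $G_0\cos(\lambda\ip vw+\theta)\,v$ has norm at most $G$ and Lipschitz constant $2G_0^2/D\le L$. This loss has the VFL form, with embeddings $h_m=w_m$ and label $(v,\theta)$.

For (a), in each phase $I_j$ some client is passive in every round before the last. Its parameter is constant on $I_j$ and is chosen before any loss of $I_j$ is revealed. Let $v_j$ be one of its coordinates, and use the loss $F_{v_j,\theta_j}$ throughout $I_j$, where the $\theta_j$ are independent and uniform on $[0,2\pi)$.
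Then $g^t=X_jv_j$ for all $t\in I_j$. Given the earlier angles and the coins of the algorithm, $X_j$ has mean $0$ and second moment $G_0^2/2$. The cross terms vanish, and Lemma~\ref{lem:weights} gives
\[
\E\,\DLR=\frac{G_0^2}2\sum_j\sum_t\pi_t(I_j)^2\ge\frac{G_0^2}{32}\Phi',\qquad
\Phi':=\sum_j\phi\big(|I_j\cap[T']|\big).
\]
Since $W\le\sqrt T$, we have $\Phi'\ge T'/(W+1)\ge W/4$. As $\phi$ is $1$-Lipschitz, $\Phi\le\Phi'+W/2\le3\Phi'$. The claimed bound holds on average over the angles, and hence for some fixed choice of them.

For (b), cut $[T]$ into consecutive intervals $J_1,J_2,\dots$ of length $n=\lceil1/(2p)\rceil$, the last possibly shorter. On $J_j$ use $F_{v_j,\theta_j}$, where $v_j$ cycles through $l$ coordinates of the given client and the angles are uniform and independent of everything else.
A window meets at most $l$ consecutive intervals, so their contributions to it are orthogonal.
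With probability at least $1-(n-1)p\ge1/2$, the client is passive in all rounds of $J_j$ before the last. This event and the parameter at the start of $J_j$ are jointly independent of $\theta_j$. Hence
\[
\E\,\DLR\ge\frac{G_0^2}4\sum_j\sum_t\pi_t(J_j)^2
\overset{1)}{\ge}\frac{G_0^2}{64}\cdot\frac{T'^2}{T'+(2pT'+1)W}
\overset{2)}{\ge}\frac{G_0^2\,T}{128(3+2pW)},
\]
where 1) uses Lemma~\ref{lem:weights} and Cauchy--Schwarz over the at most $2pT'+1$ intervals that meet $[T']$, and 2) uses $W\le T\le2T'$. Again we fix the angles.

For (c), fix $v$ and define $f^t=F_{v,\theta_t}$ recursively, with $\theta_t=-\lambda\ip v{w^t}$. Since the algorithm is deterministic, this sequence can be computed in advance. It gives $g^t=G_0v$ in every round, so each round $t\ge l$ contributes $G_0^2$ to the DLR. \hfill$\square$

\medskip
\noindent\textit{Proof of Proposition~\ref{prop:blind}:}

Each $w^t$ has law $\mathcal N(0,\gamma^2I)$. For a unit vector $v$, Gaussian integration by parts gives
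\[
\E\ip{g^t}v=\gamma^{-2}\,\E\big[f^t(w^t)\ip{w^t}v\big]\le D/\gamma,
\]
so $\norm{\E g^t}\le D/\gamma$.
If $s\in I_j$ and $s'\in I_{j'}$ with $j'\ge j+2$, then every participant redraws during $I_{j+1}$. So $g^s$ and $g^{s'}$ are independent, and $\E\langle g^s,g^{s'}\rangle\le D^2/\gamma^2$. For all other pairs we use the bound $G^2$. By Lemma~\ref{lem:weights},
\[
\E\,\DLR\le\frac{D^2T}{\gamma^2}+G^2\sum_t\sum_{|j-j'|\le1}\pi_t(I_j)\pi_t(I_{j'})
\le\frac{D^2T}{\gamma^2}+3G^2\sum_{t,j}\pi_t(I_j)^2\le\frac{D^2T}{\gamma^2}+6G^2\Phi .
\]
Under Assumption~\ref{as:smooth}, a gradient step with learning rate $1/L$ decreases $f^t$ by at least $\norm{\nabla f^t}^2/(2L)$, so $\norm{\nabla f^t}^2\le4LD$. We may therefore replace $G^2$ by $\min\{G^2,4LD\}\le8G_0^2$. Letting $\gamma\to\infty$ bounds the minimax value by $48G_0^2\Phi$, and Theorem~\ref{theo:lower}(a) gives the lower bound. \hfill$\blacksquare$

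\end{document}
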